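# A Leave-One-Out Proof of Asymptotic Normality for Binary Expansion Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the null limit theorem for the covariance binary expansion tests of Yang et al. (2026). The proof removes one observation and derives a differential equation for the characteristic function. It needs only second moments, and it uses no martingale or U-statistic limit theorem, spectral decomposition, or sub-Gaussian inequality. The published statement needs a correction: it is false when the expansion depth grows too quickly, even for two independent uniform variables. The missing hypothesis is a single Lindeberg condition. We prove that this condition is also necessary, so the new proof covers every case in which the published conclusion is true. We also give checkable forms of the condition. For the unweighted univariate test at a growing depth $K$, normality holds exactly when $2^K=o(n)$.

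## 1. Introduction

A test of independence can be calibrated without permutations when its null distribution has a known limit. Building on the binary expansion approach of Zhang (2019), Yang et al. (2026) test independence through the cross-covariances of products of binary digits. They first show that these covariances characterize independence (their Theorem 2.1). Their main distributional result (their Theorem 2.4) asserts that the standardized statistic is asymptotically normal under two trace conditions. Its proof factorizes the spectrum of a kernel operator, applies sub-Gaussian moment bounds, and invokes a limit theorem of He et al. (2023).

The leading term of the statistic is a degenerate U-statistic whose kernel changes with the sample size. The classical treatment of such statistics is by martingales (Hall, 1984; de Jong, 1987). One controls the sizes and the accumulated conditional variances of all $n$ increments, and then applies a martingale central limit theorem. Hall's proof assumes fourth moments. Löwe & Terveer (2021) obtain sufficient conditions of Lindeberg type, the closest we know to ours, through a considerably longer martingale argument.

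A second line of work gives error bounds by Stein's method, using exchangeable pairs (Rinott & Rotar, 1997), product formulae and contractions (Döbler & Peccati, 2019), or chaos expansions (Privault & Serafin, 2020). A third compares the statistic with a Gaussian quadratic form (Huang et al., 2023; see Liu et al., 2026, for fixed kernels). These methods give more than a limit theorem and require more preparation.

Here we use the symmetry of the sample to work with one increment only, the contribution $D$ of the last observation. A single truncation of $D$ controls both its conditional variance and a Taylor remainder. The martingale theorem is then replaced by the equation $\varphi'(t)\approx-t\varphi(t)$. The only limit theorems quoted in this proof are Lévy's continuity theorem and Slutsky's lemma.

The ingredients have earlier sources. The differential equation method is due to Stein (1972) and Tikhomirov (1980); see Götze & Tikhomirov (2002) for quadratic forms. Our symmetry identity is a leave-one-out version of the one behind exchangeable pairs. The split of the conditional variance into diagonal and off-diagonal parts is Hall's. Our contribution is the short combination of these ideas and the exact condition that it yields.

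Theorem 2.4 of Yang et al. cannot be proved as printed, because it has counterexamples. We prove it with one added condition, which we show is necessary for its conclusion. We also weaken its two trace conditions to one.

Section 2 states the results, Section 3 gives the counterexample, and Section 4 concludes. Proofs are in the Appendix. The whole proof of the limit theorem is Appendix A.2, which depends on no other part of the Appendix.

## 2. Independence Measure and Null Distribution

Let $\xi_i=(U_i,V_i)$, $1\le i\le n$, be i.i.d. copies of $(U,V)\in[-1,1]^p\times[-1,1]^q$, where $n\ge4$ and every coordinate is uniform. The null hypothesis is $H_0:U\perp V$. We write $(n)_k=n(n-1)\cdots(n-k+1)$, $N=\binom n2$, and $\mathrm i=\sqrt{-1}$.

### 2.1. Binary expansion features

Expand each coordinate as $U_i^{(r)}=\sum_{k\ge1}2^{-k}x_{i,(r,k)}$ with digits $\pm1$. The first $K$ digits of all coordinates form a vector $x_i\in\{\pm1\}^{pK}$, which labels a dyadic cell. The feature vector $\vec A_i$ has one entry $\prod_{\nu\in I}x_{i,\nu}$ for each nonempty set $I$ of digit positions. Define $y_i$ and $\vec B_i$ from $V_i$ in the same way. Multiplying out gives

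$$
1+\vec A_i^\top\vec A_j=\prod_\nu(1+x_{i,\nu}x_{j,\nu})=2^{pK}\,\mathbf 1\{x_i=x_j\}.\tag{1}
$$

Let $\Sigma_A,\Sigma_B$ be the covariance matrices of the features and $\Sigma_{AB}$ their cross-covariance. Let $P_x,Q_y$ be the marginal cell probabilities, and put $\Delta_{xy}=\mathbb P(x_1=x,y_1=y)-P_xQ_y$. For completeness we first record the population result.

**Proposition 2.1.** *At every depth,*

$$
\|\Sigma_{AB}\|_F^2=2^{(p+q)K}\sum_{x,y}\Delta_{xy}^2 .
$$

*Hence $U\perp V$ if and only if $\Sigma_{AB}=0$ for all $K$. Moreover, the characteristic functions of the depth-$K$ truncations $U^K,V^K$ satisfy*

$$
\varphi_{U^KV^K}(t,s)-\varphi_{U^K}(t)\varphi_{V^K}(s)=\sum_{I,J\neq\emptyset}\mathrm i^{|I|+|J|}(\Sigma_{AB})_{IJ}\,\Pi_I(t)\Pi_J(s),
$$

*where $\Pi_I(t)=\prod_{(r,k)\in I}\sin(t_r/2^k)\prod_{(r,k)\notin I}\cos(t_r/2^k)$.*

The last identity is Theorem 2.1 of Yang et al., with the truncation made explicit. The first identity gives the equivalence without characteristic functions. It rests on the Hadamard transform used by Zhang (2019), and $\sum\Delta_{xy}^2$ is the dependence measure of Berrett & Samworth (2021). See Appendix A.1.

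### 2.2. The limit theorem

Let $W_A,W_B$ be deterministic symmetric matrices, and put $\alpha_{ij}=\vec A_i^\top W_A\vec A_j$ and $\beta_{ij}=\vec B_i^\top W_B\vec B_j$. The test statistic is

$$
T_n=\frac1{(n)_2}\sum\alpha_{ij}\beta_{ij}-\frac2{(n)_3}\sum\alpha_{ij}\beta_{jk}+\frac1{(n)_4}\sum\alpha_{ij}\beta_{kl},\tag{2}
$$

where each sum runs over ordered tuples of distinct indices. These are the normalizations in Appendix B.2 of Yang et al., which make $T_n$ unbiased. Identity weights give their CoBET, and distance weights give their dCoBET.

Let $\tilde A_i,\tilde B_i$ be the centered features, and put $a_{ij}=\tilde A_i^\top W_A\tilde A_j$ and $b_{ij}=\tilde B_i^\top W_B\tilde B_j$. Define

$$
\sigma^2=\operatorname{tr}\{(\Sigma_AW_A)^2\}\operatorname{tr}\{(\Sigma_BW_B)^2\},\qquad
\rho_A=\frac{\operatorname{tr}\{(\Sigma_AW_A)^4\}}{\operatorname{tr}^2\{(\Sigma_AW_A)^2\}},
$$

define $\rho_B$ likewise, and set $\rho=\rho_A\rho_B$. We assume $\sigma>0$, as standardization requires. Both $\rho_A$ and $\rho_B$ are at most one, since the matrices involved have real eigenvalues.

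Let $Z_n=T_n/\sqrt{\hat v_n}$, where $\hat v_n/\operatorname{Var}(T_n)\to1$ in probability. The published statement is that $Z_n\Rightarrow\mathcal N(0,1)$ under $H_0$ whenever $K\to\infty$, $\rho_A\to0$ and $\rho_B\to0$. What it lacks is a restriction on the influence of one observation. Define

$$
D=\frac1{\sigma\sqrt N}\sum_{j<n}a_{jn}b_{jn},\qquad
L_n(\varepsilon)=\frac n2\,\mathbb E\big[D^2\mathbf 1\{|D|>\varepsilon\}\big],
$$

and consider the Lindeberg condition

$$
L_n(\varepsilon)\to0\quad\text{for every }\varepsilon>0.\tag{L}
$$

**Theorem 2.2.** *Under $H_0$, $\operatorname{Var}(T_n)=2\sigma^2/\{n(n-3)\}$. If also $\rho\to0$ and (L) holds, then $Z_n\Rightarrow\mathcal N(0,1)$.*

The proof is in Appendix A.2. Either of the two published trace conditions implies $\rho\to0$. The depth, weights, dimensions and distribution may all vary with $n$.

The next theorem, proved in Appendix A.3, shows that assuming (L) loses nothing.

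**Theorem 2.3.** *Under $H_0$, if $Z_n\Rightarrow\mathcal N(0,1)$, then (L) holds.*

Thus, under the published hypotheses, the published conclusion is equivalent to (L).

### 2.3. Checking the Lindeberg condition

Define the moment ratios

$$
\kappa_A=\frac{\mathbb E a_{12}^4}{(\mathbb E a_{12}^2)^2},\qquad
\gamma_A=\frac{\mathbb E(a_{12}^2a_{13}^2)}{(\mathbb E a_{12}^2)^2}\le\kappa_A,
$$

and likewise $\kappa_B,\gamma_B$. Let $c_A=\sum_xP_x^2$ and $c_B=\sum_yQ_y^2$, and let $\pi$ be the smallest positive value of $P_xQ_y$.

**Corollary 2.4.** *Suppose that $H_0$ holds and $\rho\to0$. Then $Z_n\Rightarrow\mathcal N(0,1)$ in each of the following cases.*

*(a) $\kappa_A\kappa_B=o(n^2)$ and $\gamma_A\gamma_B=o(n)$.*

*(b) The weights are arbitrary and $\liminf n\pi>0$.*

*(c) The weights are identity matrices, $K\ge2$, and $n^2c_Ac_B\to\infty$. The last condition holds whenever $2^{(p+q)K}=o(n^2)$.*

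The proof is in Appendix A.4. Whenever the dimension-free moment bound used by Yang et al. (their Lemma B.1) is valid for the standardized features, $\kappa_A$ and $\kappa_B$ are bounded and (a) applies. Case (b) recovers the published statement when the positive expected cell counts stay away from zero.

## 3. Worked Example: The Univariate Test

Let $p=q=1$, let $U\perp V$, use identity weights, and write $m=2^K\to\infty$. The digits are independent fair signs, so the features have mean zero and $\Sigma_A=\Sigma_B=I_{m-1}$. Therefore

$$
\sigma=m-1,\qquad \rho_A=\rho_B=\frac1{m-1}\to0 .
$$

The variance is known exactly and can serve as $\hat v_n$. All the published hypotheses hold, however fast $K$ grows.

Now take $m\ge n^3$. With probability at least $1-2N/m\ge1-1/n$, the $x_i$ are distinct and the $y_i$ are distinct. On that event (1) gives $\alpha_{ij}=\beta_{ij}=-1$ for all $i\ne j$, and so $T_n=1-2+1=0$. Hence $Z_n\to0$ in probability, and the published statement fails.

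The failure begins at much smaller depths.

**Proposition 3.1.** *In this example, $Z_n\Rightarrow\mathcal N(0,1)$ if and only if $2^K=o(n)$.*

Appendix A.5 proves this and locates the gap in the published argument. The threshold matches that of Rempała & Wesołowski (2016) for Pearson's statistic, which is Gaussian when $n^2$ greatly exceeds the number of cells, and Poisson or degenerate otherwise.

## 4. Conclusion

The normal limit of the binary expansion statistics follows from an orthogonality relation, one truncation, and a first-order differential equation. The argument applies whenever the published trace conditions hold and the normal limit is true. Like the theorem it corrects, it concerns deterministic weights and exact marginal transforms. We make no claim about weights or ranks estimated from the same sample.

## A. Detailed Proofs

### A.1. Proof of Proposition 2.1

Let $H_p$ be the square matrix with $(I,x)$ entry $\prod_{\nu\in I}x_\nu$, where $I$ may now be empty. By (1), $2^{-pK/2}H_p$ is orthogonal. The matrix $H_p\Delta H_q^\top$ is $\Sigma_{AB}$ bordered by a zero row and a zero column. Taking Frobenius norms gives the first identity.

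So $\Sigma_{AB}=0$ exactly when the first $K$ digits of $U$ are independent of those of $V$. Events determined by finitely many digits form $\pi$-systems generating the $\sigma$-fields of $U$ and $V$, which gives the equivalence.

Finally, as in Yang et al., Euler's formula gives

$$
e^{\mathrm it^\top U_1^K}=\prod_{r,k}\big\{\cos(t_r/2^k)+\mathrm i\,x_{1,(r,k)}\sin(t_r/2^k)\big\}=\sum_I\mathrm i^{|I|}\Pi_I(t)\prod_{\nu\in I}x_{1,\nu}.
$$

Insert this and its analogue for $V$ into the bilinear form $\mathbb E(fg)-\mathbb Ef\,\mathbb Eg$. $\square$

### A.2. Proof of Theorem 2.2

Put

$$
h_{ij}=\frac{a_{ij}b_{ij}}{\sigma\sqrt N},\qquad S=\sum_{i<j}h_{ij},\qquad\text{so that}\quad D=\sum_{j<n}h_{jn}.
$$

Under $H_0$, $\mathbb E(h_{ij}\mid\xi_j)=0$ for $i\neq j$.

We use the following fact twice. For a symmetric matrix $M$ and $i<j$, $k<l$,

$$
\mathbb E\big[(\tilde A_i^\top M\tilde A_j)(\tilde A_k^\top M\tilde A_l)\big]=\operatorname{tr}\{(\Sigma_AM)^2\}\,\mathbf 1\{(i,j)=(k,l)\}.\tag{3}
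$$

Indeed, if the pairs differ, some centered vector occurs only once and integrates to zero. If they agree, the product equals $\operatorname{tr}(\tilde A_i\tilde A_i^\top M\tilde A_j\tilde A_j^\top M)$. The same holds for $B$.

**Step 1: Reduction to $S$.** The statistic $T_n$ is the average, over distinct $i,j,k,l$, of

$$
\tfrac14\big\{(\vec A_i-\vec A_k)^\top W_A(\vec A_j-\vec A_l)\big\}\big\{(\vec B_i-\vec B_k)^\top W_B(\vec B_j-\vec B_l)\big\}.
$$

To see this, expand the product. Four terms have equal index pairs, eight have pairs sharing one index and carry a minus sign, and four have disjoint pairs. Only differences of features appear, so we may replace $\alpha,\beta$ by $a,b$ in (2).

By (3) and $H_0$, the products $a_eb_f$, indexed by two-element sets $e$ and $f$, are centered and orthogonal with second moment $\sigma^2$. In particular $\mathbb ES^2=1$ and $\mathbb ED^2=2/n$. The three normalized sums in (2) average disjoint families of $N$, $(n)_3$ and $(n)_4/4$ such products. Therefore

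$$
\mathbb E\Big(\frac{\sqrt N}{\sigma}T_n-S\Big)^2=N\Big\{\frac4{(n)_3}+\frac4{(n)_4}\Big\}=\frac2{n-3},
$$

and $\operatorname{Var}(T_n)=(\sigma^2/N)\{1+2/(n-3)\}=2\sigma^2/\{n(n-3)\}$. It follows that $Z_n-S\to0$ in probability.

**Step 2: The conditional variance of $D$.** Let $\mathcal F$ be generated by $\xi_1,\dots,\xi_{n-1}$. For $j,k<n$ put

$$
G_{jk}=\mathbb E(h_{jn}h_{kn}\mid\mathcal F)=\frac{(\tilde A_j^\top W_A\Sigma_AW_A\tilde A_k)(\tilde B_j^\top W_B\Sigma_BW_B\tilde B_k)}{N\sigma^2},
$$

and write $g(\xi_j)=NG_{jj}$. Then

$$
\Gamma:=\frac n2\,\mathbb E(D^2\mid\mathcal F)=\frac1{n-1}\sum_{j<n}g(\xi_j)+n\sum_{j<k<n}G_{jk}.
$$

By (3), the last term has second moment $n^2\binom{n-1}2\rho/N^2\le2\rho$.

Given $\xi_n$, the summands of $D$ are i.i.d. and centered. Hence $g(\xi_n)=\frac n2\mathbb E(D^2\mid\xi_n)$ and $\mathbb Eg=1$. Split $g=g_1+g_2$ by inserting $\mathbf 1\{|D|\le\varepsilon\}$ and $\mathbf 1\{|D|>\varepsilon\}$ into this conditional expectation.

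Since $0\le g_1\le n\varepsilon^2/2$ and $\mathbb Eg_1\le1$, the average of the $g_1(\xi_j)$ has variance at most $n\varepsilon^2/\{2(n-1)\}\le\varepsilon^2$. The function $g_2$ is nonnegative with mean $L_n(\varepsilon)$. Thus

$$
\mathbb E|\Gamma-1|\le\sqrt{2\rho}+\varepsilon+2L_n(\varepsilon).\tag{4}
$$

**Step 3: The differential equation.** Let $\varphi(t)=\mathbb Ee^{\mathrm itS}$ and $S'=S-D$. By symmetry, $\mathbb E(h_{ij}e^{\mathrm itS})$ is the same for all pairs, of which $S$ contains $N$ and $D$ contains $n-1$. Also, $S'$ is $\mathcal F$-measurable and $\mathbb E(D\mid\mathcal F)=0$. Hence

$$
\varphi'(t)=\frac{\mathrm in}2\,\mathbb E\big[De^{\mathrm itS}\big]=\frac{\mathrm in}2\,\mathbb E\big[D(e^{\mathrm itD}-1)e^{\mathrm itS'}\big].
$$

Apply $|e^{\mathrm iu}-1-\mathrm iu|\le\min(u^2/2,\,2|u|)$ with $u=tD$, using the first bound when $|D|\le\varepsilon$ and the second otherwise. This gives

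$$
\big|\varphi'(t)+t\,\mathbb E(\Gamma e^{\mathrm itS'})\big|\le t^2\varepsilon/2+2|t|L_n(\varepsilon).
$$

Next, $|\mathbb E(\Gamma e^{\mathrm itS'})-\varphi(t)|\le\mathbb E|\Gamma-1|+|t|\,\mathbb E|D|$. With (4), we obtain

$$
|\varphi'(t)+t\varphi(t)|\le|t|\big\{\sqrt{2\rho}+\varepsilon+4L_n(\varepsilon)\big\}+t^2\big\{\varepsilon/2+\sqrt{2/n}\big\}.
$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the left side tends to zero uniformly on bounded intervals. Therefore

$$
e^{t^2/2}\varphi(t)-1=\int_0^te^{u^2/2}\{\varphi'(u)+u\varphi(u)\}\,du\to0 .
$$

By Lévy's theorem $S\Rightarrow\mathcal N(0,1)$, and Step 1 completes the proof. $\square$

**Remarks for Theorem 2.2.** Four-point difference kernels and the factor $n(n-3)$ are familiar from work on distance and sign covariances (Székely & Rizzo, 2013; Bergsma & Dassios, 2014). Step 1 gives an exact form of Theorem 2.3 of Yang et al., whose $\|W_A\Sigma_A\|_F^2$ stands for $\operatorname{tr}\{(\Sigma_AW_A)^2\}$.

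### A.3. Proof of Theorem 2.3

We show that large individual contributions would produce tails heavier than Gaussian. The tools are standard decoupling and symmetrization devices (de la Peña & Giné, 1999), which we prove in the form needed.

Step 1 of Appendix A.2 used neither (L) nor $\rho\to0$. So the hypothesis gives $S\Rightarrow\zeta$ with $\zeta\sim\mathcal N(0,1)$. Since $\mathbb ES^2=1=\mathbb E\zeta^2$, the sequence $S^2$ is uniformly integrable.

**Step 1: Comparison with a signed sum.** Let $n_0=\lfloor n/2\rfloor$ and $J=\{n_0+1,\dots,n\}$. For $i\le n_0$ put $\eta_i=\sum_{j\in J}h_{ij}$. Given $(\xi_j)_{j\in J}$, these variables are i.i.d. Let $R=\sum_{i\le n_0}\tau_i\eta_i$, where the $\tau_i$ are independent fair signs, independent of the data.

For a set $I$ of observations, let $S_I=\mathbb E(S\mid\xi_i,\,i\in I)$. This is the sum of $h_{ij}$ over the pairs in $I$. Fix the signs and put $I_\pm=\{i:\tau_i=\pm1\}$. Then

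$$
R=S_{I_+\cup J}-S_{I_+}-S_{I_-\cup J}+S_{I_-}.
$$

By convexity and conditional Jensen, every even convex $f\ge0$ satisfies

$$
\mathbb Ef(R)\le\mathbb Ef(4S).\tag{5}
$$

**Step 2: The largest summand tends to zero in probability.** Suppose instead that $\mathbb P(\max_i|\eta_i|>\varepsilon)\ge\delta>0$ along a subsequence. Fix $k$. For $n_0\ge k$, choose $k$ disjoint blocks of size $\lfloor n_0/k\rfloor$ in $\{1,\dots,n_0\}$. Let $\theta$ be the probability, given $(\xi_j)_{j\in J}$, that a specified block contains an $i$ with $|\eta_i|>\varepsilon$.

Since $2k$ sets of this size cover $\{1,\dots,n_0\}$, we have $\mathbb E\theta\ge\delta/(2k)$. So all $k$ blocks contain such an index with probability $\mathbb E\theta^k\ge\{\delta/(2k)\}^k$.

Given data in that event, select one such index in each block. With probability at least $2^{-k-1}$, the signs make these $k$ terms positive and the remaining sum nonnegative. Thus

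$$
\mathbb P(R\ge k\varepsilon)\ge\tfrac12\{\delta/(4k)\}^k .
$$

Use (5) with $f(u)=(|u|-k\varepsilon/2)_+$, and let $n\to\infty$ along the subsequence. Uniform integrability gives

$$
\frac{k\varepsilon}4\Big(\frac\delta{4k}\Big)^k\le\mathbb E\big(4|\zeta|-k\varepsilon/2\big)_+\le4e^{-k^2\varepsilon^2/128}.
$$

The left side is $e^{-O(k\log k)}$, so this is false for large $k$.

**Step 3: The Lindeberg condition.** Let $Y=\sum_i\eta_i^2$, which is the conditional mean of $R^2$ given the data. By Jensen and (5), $\mathbb E(Y-c)_+\le\mathbb E(16S^2-c)_+$ for all $c>0$. So $Y$ is uniformly integrable. With the convex function $\psi(u)=(u^2-\varepsilon^2)_+$, Step 2 yields

$$
n_0\,\mathbb E\psi(\eta_1)\le\mathbb E\big[Y\,\mathbf 1\{\max_i|\eta_i|>\varepsilon\}\big]\to0 .
$$

Split $D$ into two sums of at most $|J|$ terms each. Each has the law of a partial sum of $\eta_1$, and such a partial sum is a conditional expectation of $\eta_1$. Hence $\mathbb E\psi(D/2)\le\mathbb E\psi(\eta_1)=o(1/n)$. Finally, $D^2\mathbf 1\{|D|>4\varepsilon\}\le6\psi(D/2)$, so $L_n(4\varepsilon)\to0$ for every $\varepsilon>0$. $\square$

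### A.4. Proof of Corollary 2.4

Write $\kappa=\kappa_A\kappa_B=N^2\mathbb Eh_{12}^4$ and $\gamma=\gamma_A\gamma_B=N^2\mathbb E(h_{12}^2h_{13}^2)=N^2\mathbb EG_{11}^2$.

**Case (a).** Given $\xi_n$, the variable $D$ is a sum of $n-1$ centered i.i.d. terms. Expanding its fourth power gives

$$
L_n(\varepsilon)\le\frac{n\,\mathbb ED^4}{2\varepsilon^2}=\frac{\kappa+3(n-2)\gamma}{N\varepsilon^2}\to0 .
$$

**Case (b).** Given $\xi_1$, the second observation falls in the same joint cell with probability at least $\pi$, and then $G_{12}=G_{11}$. Hence $\rho=N^2\mathbb EG_{12}^2\ge\pi\gamma$.

Similarly, $G_{11}=\mathbb E(h_{12}^2\mid\xi_1)\ge\pi h_{12}^2$ almost surely. Multiplying by $h_{12}^2$ and taking expectations gives $\gamma\ge\pi\kappa$. Thus $\gamma/n\le\rho/(n\pi)$ and $\kappa/n^2\le\rho/(n\pi)^2$, and (a) applies.

**Case (c).** Write $c=c_A$ and $u=\sum_xP_x^3$. Uniform marginals give $P_x\le2^{-K}\le1/4$, and also $P_x\le\sqrt c$. So $u\le c/4$ and $u\le c^{3/2}$. Centering (1) gives

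$$
\bar a:=2^{-pK}a_{12}=\mathbf 1\{x_1=x_2\}-P_{x_1}-P_{x_2}+c .
$$

Therefore $|\bar a|\le2$ and $\mathbb E\bar a^2=c-2u+c^2\ge c/2$, which gives $\kappa_A\le8/c$.

Given $x_1$, the variable $\bar a$ is the centered version of $\mathbf 1\{x_1=x_2\}-P_{x_2}$. Hence $\mathbb E(\bar a^2\mid x_1)\le P_{x_1}+u$. Since $\mathbb E(P_{x_1}+u)^2=u+2cu+u^2\le4u$, we get $\gamma_A\le16/\sqrt c$.

The same bounds hold for $B$, so $n^2c_Ac_B\to\infty$ implies (a). Lastly, $c_Ac_B\ge2^{-(p+q)K}$ by Cauchy–Schwarz. $\square$

### A.5. Proof of Proposition 3.1

If $m=o(n)$, apply Corollary 2.4(c). Otherwise $m\ge cn$ along a subsequence, for some $c>0$.

Consider the event that exactly one $j<n$ has $(x_j,y_j)=(x_n,y_n)$, while every other $j<n$ has both $x_j\ne x_n$ and $y_j\ne y_n$. Its probability is $(n-1)m^{-2}(1-1/m)^{2n-4}$. On this event, (1) gives

$$
D=\frac{(m-1)^2+n-2}{(m-1)\sqrt N}\ge\frac{m-1}{\sqrt N}>\frac c2 .
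$$

Consequently $L_n(c/2)\ge(1-1/m)^{2n-2}\ge16^{-1/c}$ along the subsequence. So (L) fails, and Theorem 2.3 rules out the standard normal limit. $\square$

**Remarks for Proposition 3.1.** The example exposes two problems in Appendix B.6 of Yang et al.

First, bounded coordinates do not give dimension-free sub-Gaussian bounds. Here the features are isotropic with entries $\pm1$, yet $\kappa_A\ge(m-1)^2/m\to\infty$.

Second, the two moment conditions checked there do not by themselves imply normality. In their notation, this example has $K_2(Z_i,Z_j)=a_{ij}b_{ij}$ and $V_2=(m-1)^2$. Hence

$$
\mathbb EK_2(Z_1,Z_2)^4\le V_2^3=o(V_2^4),\qquad \mathbb EK_2(Z_1,Z_1)^2=V_2^2=o(nV_2^2).
$$

Both conditions hold for every growth rate of $K$, including the rates at which the normal limit fails.
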